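# LU Normalization Makes Randomized Power Iterations Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized low rank approximation is usually combined with power iterations, and widely used codes normalize the iterates by LU with partial pivoting. We prove that this scheme is numerically unstable, and that it can be much less accurate than performing no normalization at all. Let $u$ be the unit roundoff. Fix any oversampling, any number $q\ge2$ of iterations and any $\alpha\in(3/(2q+1),1)$. We construct matrices of norm about 1, of size polylogarithmic in $1/u$, and with $\sigma_{k+1}$ an arbitrarily small fixed power of $u$. With probability tending to one, the error of the scheme on them is at least about $\sigma_{k+1}^{\alpha}$. When the LU steps are deleted, the same arithmetic gives error at most $(1+o(1))\sigma_{k+1}$. The rounding errors are those of ordinary rounding to nearest.

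## 1. Introduction

A basic way to approximate a large $m\times n$ matrix $A$ is to multiply it by an $n\times l$ Gaussian matrix $G$ and to project $A$ onto the range of the product. Here $l=k+p$, where $k$ is the target rank and $p$ is the oversampling. For higher accuracy, $AG$ is replaced by $Y=(AA^T)^qAG$. The goal is that

$$\operatorname{err}(Y)=\|A-YY^\dagger A\| \tag{1.1}$$

be close to $\sigma_{k+1}(A)$. In floating point arithmetic the repeated products lose singular values below roughly $u^{1/(2q+1)}\|A\|$. For this reason the iterate is replaced, after each product, by a better basis for its range [8].

Shabat, Shmueli, Aizenbud and Averbuch [12] proposed to use the lower triangular factor of an LU decomposition as a basis for the range of the sketch. It is cheaper than an orthonormal basis. They recommend partial pivoting, and rely on the experience that $L$ is well conditioned and that $U$ rarely grows. Li et al. [10] use such a basis to normalize the power iterations. This is also the default in the randomized SVD of scikit-learn [11] when $q>2$.

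In exact arithmetic the choice of basis has no effect, so the only question is whether it is safe under rounding. The classical bad examples for partial pivoting do not answer it. Every matrix that the algorithm factorizes is random, and one may hope that this protects every input $A$.

We show that it does not, and the paper makes two contributions.

1. LU normalization can ruin a computation that succeeds without it. The error can be about $\sigma_{k+1}^\alpha$ in place of $\sigma_{k+1}$, where $\alpha$ can be taken to zero as $q$ grows. This happens although $\sigma_{k+1}$ is far above $u^{1/(2q+1)}$.
2. Both assumptions about the triangular factors can fail with probability tending to one. In our example a computed $L$ is nearly singular, and the growth in a computed $U$ exceeds $u^{-2}$.

Section 2 describes earlier work, and Section 3 collects the tools. Section 4 states the algorithm and the theorem, constructs the matrix, gives the proof and describes a safeguard.

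## 2. Related Work

Power iterations with orthonormal bases are treated in [8]. Triangular normalization goes back to Bauer's Treppeniteration [1]. Its randomized form appears in [10], and in the pass efficient randomized LU algorithms of [19]. Partial pivoting on a sketch is also used to select skeletons [5]. Stewart [15] explains why triangular factors tend to be well behaved. We know of neither a stability proof nor a counterexample for the randomized scheme.

Exponential growth under partial pivoting has been known since Wilkinson (see [7, Chapter 9]). Wright [18] and Foster [6] found it in applications. Our block bidiagonal matrix is modeled on Wright's examples. Shah and Urschel [13] show that choosing the pivot at random does not prevent large growth. In these works the factorized matrix is prescribed.

For a Gaussian matrix, Huang and Tikhomirov [9] proved that the growth is polynomial with high probability. More recent work on random matrices is in [14, 16]. We use [9] to control the steps in which nothing goes wrong. We also use the familiar device of adding and then subtracting a large number in order to discard a small one, as in [4].

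## 3. Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$th largest singular value, $M^\dagger$ for the pseudo-inverse and $|M|$ for the entrywise absolute value. A Gaussian matrix has independent $N(0,1)$ entries.

### 3.1 Floating Point Arithmetic

The arithmetic is binary, with rounding $\operatorname{fl}$ to nearest, unit roundoff $u$, and no underflow or overflow. Multiplication by a power of two is exact and commutes with rounding.

The inner products in a matrix product are summed along an arbitrary fixed binary tree, which is the same for all entries and depends only on the length. This includes recursive and pairwise summation.

**Lemma 3.1.** *For floating point numbers $x,z$ let $F(x,z)=\operatorname{fl}(\operatorname{fl}(x+z)-z)$. Then*

$$|F(x,z)|\le2|x|,\qquad |F(x,z)-x|\le3u(|x|+|z|).$$

*If $|x|<u|z|/2$, then $\operatorname{fl}(x+z)=z$ and $F(x,z)=0$.*

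*Proof.* Since $z$ is a floating point number, the first rounding error is at most $|x|$. It is also at most $u|x+z|$. These two bounds give the inequalities. The neighbors of $z$ are at distance at least $u|z|$ from it, which gives the last claim. ∎

**Lemma 3.2.** *A summation tree with at least $2^r$ leaves has an ordered list of $r$ leaves with the following property. If all other terms vanish, the terms at these leaves are added one after another in that order.*

*Proof.* Some path from a leaf to the root has length at least $r$. Take this leaf, and one leaf from each of the first $r-1$ subtrees that join the path. ∎

### 3.2 LU with Partial Pivoting

We use the textbook algorithm, in which multipliers are obtained by division and the active matrix is updated after each pivot. For an input $Y$ with $l$ columns it returns $U$ and $X=P^TL$.

We call a row permutation of a unit lower trapezoidal matrix a *normalized factor*. Its $j$th pivot row has a 1 in column $j$ and exact zeros after it. The pivot rows, in order, form its *pivot block*.

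Let $T$ be the active matrix after $j$ steps, padded with zeros. The standard analysis [7, Section 9.3] gives, for $lu\le1/2$,

$$Y+E=X_{:,1:j}U_{1:j,:}+T,\qquad |E|\le2lu\,\bigl(|X_{:,1:j}||U_{1:j,:}|+|T|\bigr). \tag{3.1}$$

The following facts hold exactly when the pivots are nonzero.

- The first $j$ columns of $X$ depend only on the first $j$ columns of $Y$.
- Scaling columns of $Y$ by powers of two does not change $X$.
- If one row of $Y$ is $u^2$ times another, then it is never a pivot row, and the same relation holds in $X$.

**Lemma 3.3.** *There is an absolute constant $C$ such that the following holds for $\rho\ge2$. Let $Z$ be a normalized factor whose non-pivot entries have modulus at most $1-1/\rho$, and let $R$ be upper triangular. Suppose that the dimensions, $\|R\|$, $\|R^{-1}\|$ and the norm of the inverse of the pivot block of $Z$ are at most $\rho$. If $\eta=\|Y-ZR\|+u\le\rho^{-C}$, then the factor $X$ computed from $Y$ has the pivots of $Z$, and $\|X-Z\|\le\rho^C\eta$.*

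*Proof.* Suppose that the first $j$ pivots agree and that all earlier active matrices were within distance 1 of the exact ones. By (3.1), the current active matrix is the exact Schur complement of a matrix within $\rho^{O(1)}\eta$ of $ZR$. The $j\times j$ pivot submatrix of $ZR$ has an inverse of norm at most $\rho^2$. Hence the active matrix is within $\rho^{O(1)}\eta$ of the exact one, with an exponent independent of $j$.

The next exact pivot has modulus at least $1/\rho$ and exceeds its competitors by at least $\rho^{-2}$. It is therefore chosen, and the multipliers are accurate to $\rho^{O(1)}\eta$. ∎

### 3.3 Gaussian Matrices

**Theorem 3.4** ([3]; [8, Proposition A.3]). *If $F$ is a $B\times j$ Gaussian matrix, $2\le j\le B$ and $r=B-j+1$, then $\mathbb P(\|F^\dagger\|\ge xe\sqrt B/r)\le x^{-r}$ for $x>0$.*

**Theorem 3.5** ([9, Section 6]). *There is an absolute constant $C$ such that, for large $B$, the growth factor of exact partial pivoting on a $B\times B$ Gaussian matrix is at most $B^C$ with probability at least $1-1/B$.*

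We also use concentration on the sphere [17, Theorem 5.1.4]. For a fixed matrix $M$ and a uniformly distributed unit vector $z\in\mathbb R^B$,

$$\mathbb P\bigl(\sqrt B\,\|Mz\|>\|M\|_F+\lambda\|M\|\bigr)\le2e^{-c_0\lambda^2}, \tag{3.2}$$

where $c_0>0$ is an absolute constant.

## 4. Power Iterations with LU Normalization

> **Algorithm 4.1: Power iterations with LU normalization**
>
> **Input:** an $m\times n$ matrix $A$, and integers $l$ and $q$. Put $t=2q+1$.
>
> **Output:** a matrix $Y_t$ whose range is used to approximate $A$.
>
> 1. Draw an $n\times l$ Gaussian matrix $G$ and set $X_0=\operatorname{fl}(G)$.
> 2. For $s=1,\dots,t-1$:
>    - (a) compute $Y_s=AX_{s-1}$ if $s$ is odd, and $Y_s=A^TX_{s-1}$ if $s$ is even;
>    - (b) compute $X_s$ and $U_s$ from $Y_s$ by LU with partial pivoting.
> 3. Compute $Y_t=AX_{t-1}$.

**Theorem 4.1.** *For all integers $q\ge2$ and $p\ge0$ there is $\nu_0>0$ with the following property. Fix $0<\nu\le\nu_0$ and $3/(2q+1)<\alpha<1$. Let $\varepsilon$ and $\sigma$ be the largest powers of two not exceeding $u^\nu$ and $u^{\alpha\nu}$, respectively.*

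*As $u\to0$, there are integers $k$ and floating point matrices $A$, with $(\ln(1/u))^{O(1)}$ rows and columns, such that*

$$\sigma_1(A)\sim1,\qquad\sigma_k(A)\sim\sigma,\qquad\sigma_{k+1}(A)\sim\varepsilon .$$

*For $l=k+p$, the following hold with probability $1-o(1)$, simultaneously for all matrices $E$ with $\|E\|\le\sqrt u$.*

1. *The output of Algorithm 4.1 satisfies*
$$\operatorname{err}(Y_t+E)\ge(1-o(1))\,\sigma_k(A).$$
2. *If step 2(b) is replaced by $X_s=Y_s$, then the output satisfies*
$$\operatorname{err}(Y_t+E)\le(1+o(1))\,\sigma_{k+1}(A).$$
3. *At step $s=2q-2$ of Algorithm 4.1, $\|U_s\|\ge u^{-2}\|Y_s\|$ and $\sigma_l(X_s)\le u^{3/4}$.*

**Remark 4.2.** The matrix $E$ accounts for the final extraction of a basis. It covers the backward error of Householder QR, as used in the randomized SVD. The proof shows that it also covers a final LU with partial pivoting, as used in the randomized LU of [12]. Truncating the basis cannot reduce the error.

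**Remark 4.3.** The failure has three stages. A chain of blocks in $A$ amplifies, by a huge factor, any entry that enters at its top. The exact zeros left by the previous LU step, together with rounding, keep this entry equal to zero until step $t-3$. At that step it becomes nonzero in column $k$ alone, and the growth makes that column nearly dependent on the earlier ones. In step $t-2$, what remains of column $k$ is a rounding error that points into the tail of the spectrum.

### 4.1 The Matrix

Let $\beta>0$ be a small constant. Let $B$ be the least power of 8 that is at least $(\ln(1/u))^{10/\beta}$, and let $\gamma$ be the largest power of two not exceeding $B^{-\beta}$. Put

$$c=B^{-2/3},\qquad K=\Bigl\lceil\frac{33\ln(1/u)}{\ln B}\Bigr\rceil,\qquad b=KB+1,\qquad k=b+1,\qquad\Lambda=u^{-\beta}.$$

For small $u$ we have $K\le B^{\beta/10}$, $(cB)^K\ge u^{-11}$ and $\gamma^{-K}\le\Lambda^{34}$. Every fixed power of $B$ is at most $\Lambda$.

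**Conventions.** From now on $C$ denotes constants that depend only on $q$ and $p$.

- We write $x\lesssim y$, or $x=\tilde O(y)$, if $\|x\|\le\Lambda^Cy$.
- We write $x\gtrsim y$ if $|x|\ge\Lambda^{-C}y$.
- We write $M\doteq M'$ if $\|M-M'\|\le u\varepsilon^{-C}$.

We choose $\nu_0$ so that $u\varepsilon^{-C}\le u^{3/4}$ and $\varepsilon^{2t}\ge u^{1/4}$. We then choose $\beta$ so that $\Lambda^C$ times each of $\sigma$, $\varepsilon/\sigma$ and $\sigma^t/\varepsilon^3$ tends to zero.

**Main rows.** There are $l+2$ main rows, divided into ordered groups. Each row $i$ has a weight $d_i$.

| Group | Rows | Weight |
|---|---|---|
| level $a$, for $1\le a\le K$ | $(a,1),\dots,(a,B)$ | $\gamma^{a-1}$ |
| a single row | $\zeta$ | $\gamma^K/B$ |
| a single row | $\pi$ | $\sigma$ |
| a single row, for each $1\le j\le p$ | $\omega_j$ | $\varepsilon\gamma^{j-1}$ |
| the last group | $\delta_+,\delta_-$ | $\varepsilon\gamma^p$ |

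The weight of each group is at most $\gamma$ times that of the preceding one. Let $D=\operatorname{diag}(d_i)$. Row $\pi$ is the $k$th row, and its direction is the one that will be lost. We call $\omega_j$ and $\delta_\pm$ the *tail rows*.

**Coordinates.** We refer to the columns of $A$ as coordinates and label them with brackets. Define a matrix $W$ by its action on vectors $x$ indexed by the main rows, with $x_{0,i}=0$:

$$\begin{aligned}
(Wx)_{[a,i]}&=B^{-1}\Bigl(x_{a,i}-c\sum_{i'}x_{a-1,i'}\Bigr), & (Wx)_{[o]}&=B^{-1}c\sum_{i'}x_{K,i'},\\
(Wx)_{[\zeta]}&=\sqrt{2/3}\;x_\zeta, & (Wx)_{[g_\pm]}&=\tfrac12\sqrt{2/3}\;x_\zeta\pm\tfrac12(x_{\delta_+}+x_{\delta_-}),\\
(Wx)_{[\pi]}&=x_\pi,\qquad (Wx)_{[\omega_j]}=x_{\omega_j}, & (Wx)_{[h_1]}&=(Wx)_{[h_2]}=\tfrac12(x_{\delta_+}-x_{\delta_-}).
\end{aligned}$$

The first line defines a matrix $W_0$ that acts on the level rows, and $\|W_0\|<1$. Append $B^4$ copies of $B^{-2}(I-W_0^TW_0)^{1/2}$, acting on the same rows, as *padding coordinates*. Then $W^TW=I$. Thus $A_0=DW^T$ has singular values $d_i$.

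**Small entries.** Round $A_0$ to floating point and make three changes.

1. In the rows $\delta_\pm$, put $\pm\phi$ at coordinate $[o]$. Here $\phi$ is the largest power of two not exceeding $u\varepsilon\Lambda^{-C_0}$. The constant $C_0=C_0(q,p)$ is fixed in Lemma 4.8, and until then we use only $\phi\le u$.
2. In row $\pi$, put $u^7\vartheta$ at coordinate $[1,1]$, where $\vartheta=(\varepsilon/\sigma)^{t-5}\le1$.
3. Let $\mathcal C$ consist of $\zeta$ and the tail rows. For each $i\in\mathcal C$ add two rows $i'$ and $i''$, both equal to $u^2$ times row $i$. Then put $u^4$ in row $i'$ and $-u^4$ in row $i''$ at coordinate $[1,1]$.

The result is $A$. It has at most $B^7$ rows and columns. Matrices indexed by main rows are padded with zero rows when necessary. With this convention $A-A_0\lesssim u$, which gives the stated singular values.

Finally, we use Lemma 3.2 to place the rows and columns so that sums supported on either of the following lists are accumulated in the listed order:

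$$\text{coordinates: }\ [o],[g_+],[g_-],[h_1],[h_2],[\zeta],[\omega_1],\dots,[\omega_p],[1,1]; \tag{4.1}$$

$$\text{rows: }\ \pi,\quad\text{then } i',i''\text{ for each }i\in\mathcal C\text{ in turn},\quad\text{then }(1,1). \tag{4.2}$$

### 4.2 The Iteration in Exact Arithmetic

Each level will amplify by $cB=B^{1/3}$, while the weights fall only by about $B^{-\beta}$. We must show that this small gap forces partial pivoting to finish each level before it starts the next. The following lemma supplies the needed lower bound on the pivots.

**Lemma 4.4.** *Let $F$ be a $B\times B$ Gaussian matrix and let $x\ge2$. With probability at least $1-2/x-1/B$, the following holds for all $j\le B$. If a unit vector $v$ is supported on the first $j$ indices and $Fv$ has at least $j-1$ zero entries, then*

$$\|Fv\|_\infty\ge\frac1{Cx\sqrt{\ln B}}.$$

*Proof.* Let $F_j$ consist of the first $j$ columns, and put $r=B-j+1$. By Theorem 3.4, with probability at least $1-2/x$ we have $\|F_j^\dagger\|\le Cx\sqrt B/r$ for every $j$. The case $j=1$ follows from $j=2$. By interlacing, $\sigma_i(F_j^\dagger)\le\|F_{j-i+1}^\dagger\|$. Hence also $\|F_j^\dagger\|_F\le Cx\sqrt{B/r}$.

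The law of $F_j^\dagger$ is invariant under right multiplication by orthogonal matrices. Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $r$. Together these nets have at most $(5B)^r$ points. Apply (3.2) with $\lambda=C\sqrt{r\ln B}$. Except with probability $B^{-2}$, every $z$ with at most $r$ nonzero entries then satisfies

$$\|F_j^\dagger z\|\le\frac2{\sqrt B}\Bigl(\|F_j^\dagger\|_F+C\sqrt{r\ln B}\,\|F_j^\dagger\|\Bigr)\sqrt r\,\|z\|_\infty\le Cx\sqrt{\ln B}\,\|z\|_\infty .$$

For $z=Fv$ the left side equals 1. ∎

The matrix $H=W^TG$ is Gaussian of size $(l+2)\times l$. Eliminate it exactly, one group after another, taking as pivot the largest entry within the current group. This gives $H=LR$, where $L$ is a normalized factor. Let $L_0$ be its pivot block.

**Lemma 4.5.** *With probability $1-o(1)$ the following hold.*

- *(a) If row $i$ is in a later group than the $j$th pivot row, then $\Lambda^{-1}\le|L_{ij}|\le1/(4\gamma)$.*
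- *(b) The non-pivot entries of column $j$ in the group of its pivot row have modulus at most $1-\Lambda^{-1}$.*
- *(c) The norms of $L_0$, $R$, their inverses and $G$ are at most $\Lambda$, and all $|H_{ij}|\ge\Lambda^{-1}$.*
- *(d) Let $D_0$ be the diagonal matrix of the weights of the pivot rows, and put $Z_s=D^sLD_0^{-s}$. For $s\ge1$, the sum of any column of $Z_s$ over any level has modulus at most $B^{0.6}$.*

*Proof.* Condition on the rows of the groups already eliminated. The Schur complement in the columns of the next group is $H_{\rm rest}N$, where $N$ is fixed and has full column rank. Right multiplication by an invertible upper triangular matrix changes neither pivots nor multipliers. We may therefore replace $N$ by its orthonormal QR factor, and then $H_{\rm rest}N$ is Gaussian. Let $F$ be its square block in the current group.

After scaling, each active column is $H_{\rm rest}Nv$, where the unit vector $v$ depends only on $F$ and is as in Lemma 4.4. Taking $x=B^{\beta/4}$ shows that all scaled pivots of the group have modulus between $B^{-\beta/2}$ and $B$, except with probability $O(B^{-\beta/4})$. For a group with one row this is immediate. There are $O(B^{\beta/10})$ groups, so it holds for all of them with probability $1-o(1)$.

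Given $F$, the entries of the scaled column in later groups are $N(0,1)$. With probability $1-o(1)$, all these entries, over all steps, have modulus between $B^{-10}$ and $\ln B$. This proves (a).

By Theorems 3.4 and 3.5, with probability $1-o(1)$ the upper triangular factor of every $F$, and every $F^{-1}$, have norm $B^{O(1)}$. So do the inverses of the diagonal blocks of $L_0$.

Consider column $j$ of $F$. Condition on the earlier columns and on its entries in the earlier pivot rows. Its active entries are then independent normal variables of variance 1. Except with probability $O(B^{-2})$ per level, their moduli are pairwise $B^{-5}$ apart for all $j$. Since the pivots are at most $B^{O(1)}$, this proves (b).

The leading square blocks of $H$ that end at group boundaries are Gaussian matrices. With probability $1-o(1)$ their inverses, and hence the Schur complements at these boundaries, have norm $B^{O(1)}$. A block row of $R$ is the inverse of a diagonal block of $L_0$ times part of such a Schur complement. Thus $\|R\|\le B^{O(1)}$. The norms of $L_0$ and $(L_0R)^{-1}$ are $B^{O(1)}$ as well, which bounds $L_0^{-1}$ and $R^{-1}$. The remaining claims in (c) follow from Gaussian tail and density bounds.

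Changing signs of rows of $H$ preserves its law and the pivot order. It changes the signs in a column of $Z_1$ in the same way, up to a common sign. Under (a), all entries of $Z_1$ have modulus at most 1. Hoeffding's inequality bounds the failure probability of each sum in (d), for $s=1$, by $2\exp(-B^{0.2}/2)$. Passing to $Z_s$ multiplies each nonzero sum by a factor at most 1. ∎

We work on this event from now on, so the rest of the proof is deterministic. Put $M=\operatorname{diag}(B^{-1}I_{KB},\sqrt{2/3},I_{p+1})$ and

$$\bar X_s=Z_s\quad(s\text{ odd}),\qquad\bar X_s=WZ_sM^{-1}\quad(s\text{ even}).$$

Then

$$A_0G=\bar X_1D_0R,\qquad A_0^T\bar X_{s-1}=\bar X_sMD_0\ \ (s\text{ even}),\qquad A_0\bar X_{s-1}=\bar X_sD_0M^{-1}\ \ (s\ge3\text{ odd}). \tag{4.3}$$

Each $\bar X_s$ is a normalized factor whose non-pivot entries have modulus at most $1-\Lambda^{-1}$. For odd $s$ this follows from (a) and (b).

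For even $s$, the pivot row $i$ is replaced by the coordinate $[i]$. In a column of level $a$, the coordinates $[a,i]$ reproduce the entries of $Z_s$, and those of earlier levels vanish. Those of later levels, and $[o]$, have modulus at most $1/4+cB^{0.6}$. The padding coordinates are at most $\sqrt{l+2}/B$. By (a), all remaining non-pivot entries of $\bar X_s$ have modulus at most $0.9$.

The inverse of the pivot block of $Z_s$ is $D_0^sL_0^{-1}D_0^{-s}$. It is dominated entrywise by $|L_0^{-1}|$, so it is $\tilde O(1)$. Part (a) also gives, for $s\le t$, $j\le b$ and every tail row $i$,

$$(Z_s)_{\zeta j}\gtrsim1,\qquad(Z_s)_{\pi j}\lesssim\sigma^s,\qquad\varepsilon^s\lesssim|(Z_s)_{ij}|\lesssim\varepsilon^s,\qquad(\varepsilon/\sigma)^s\lesssim|(Z_s)_{ik}|\lesssim(\varepsilon/\sigma)^s. \tag{4.4}$$

### 4.3 The Iteration in Floating Point Arithmetic (Proof of Theorem 4.1)

Let $X_t$ denote the factor that LU computes from $Y_t$.

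For even $s$, the entry $(Y_s)_{[1,1],j}$ is accumulated in the order (4.2). Let $S_j$ be its partial sum before the last term. Lemma 4.6 shows that the computation follows (4.3) as long as these numbers vanish. Lemmas 4.7 and 4.8 treat the two steps in which it does not.

**Lemma 4.6.**

- *(i) For $1\le s\le t$, the first $b$ columns of $X_s$ have the pivots of $\bar X_s$, and $(X_s)_{:,1:b}\doteq(\bar X_s)_{:,1:b}$. For $s\le t-4$ the same holds for all columns.*
- *(ii) For odd $s$ and $i\in\mathcal C$, the rows $i'$ and $i''$ of $Y_s$ are exactly $u^2$ times row $i$.*
- *(iii) For even $s$, a column $j>b$ of $Y_s$ equals $S_je_{[1,1]}$ on the first $b$ pivot rows. If $S_j=0$, the first $b$ elimination steps leave that column unchanged.*
- *(iv) For $s=t-3$, we have $S_k\sim u^7\vartheta$ and $S_j=0$ for $j\ne k$.*

*Proof.* We use induction on $s$. The induction hypothesis gives $Y_s\doteq$ the corresponding product in (4.3), on the columns covered by (i).

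*Odd $s$.* Lemma 3.3 with $\rho=\varepsilon^{-C}$ gives (i). By (4.1), the entries of the rows $i'$ and $i''$ are

$$\operatorname{fl}\bigl(u^2(Y_s)_{ij}\pm u^4(X_{s-1})_{[1,1],j}\bigr).$$

For $s\ge3$ the second term vanishes unless $j\le B$, because $[1,1]$ is among the first $B$ pivots. In the remaining cases $(Y_s)_{ij}\gtrsim\varepsilon^s$, by (4.4) or by Lemma 4.5(c). Lemma 3.1 then removes the second term, which proves (ii). The relation passes to $X_s$ as long as the pivots are nonzero.

*Even $s$.* Write $X=X_{s-1}$. The number $S_j$ is obtained from $u^7\vartheta X_{\pi j}$ by applying the $p+3$ maps $F(\cdot,u^6X_{ij})$, $i\in\mathcal C$. By Lemma 3.1,

$$S_j=0\quad\text{if }X_{\pi j}=0,\text{ or if }\ \max_{i\in\mathcal C}|X_{ij}|>2^{p+4}\vartheta|X_{\pi j}|. \tag{4.5}$$

For $j\le b$, (4.4) shows that this condition holds with $i=\zeta$.

Now let $s\le t-3$. For $j>k$ we have $X_{\pi j}=0$. In column $k$ we have $X_{\pi k}=1$ and $X_{\zeta k}=0$, and the tail entries are within a factor $\Lambda^C$ of $(\varepsilon/\sigma)^{s-1}$. If $s\le t-5$ they are much larger than $\vartheta$, so $S_k=0$. If $s=t-3$ they are $o(\vartheta)$, and the error bound in Lemma 3.1 gives $S_k\sim u^7\vartheta$. This proves (iv).

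For any even $s$, let $i$ be the $h$th pivot row of $X$, with $h\le b$. Apart from $S_j$, the entry $(Y_s)_{[i],j}$ involves only row $i$, rows of the preceding level, and the copies of $\zeta$ when $i=\zeta$. All these rows of $X$ are exactly zero for $j>h$.

Hence a column $j$ with $S_j=0$ vanishes at the first $\min(b,j-1)$ intended pivot rows, and elimination with these rows does not change it. The first $b$ columns are therefore only divided by their largest entries, which are at the pivots of $\bar X_s$. This proves (iii), and (i) for these columns. For $s\le t-5$, Lemma 3.3 applies to the last $p+1$ columns, which are unchanged. ∎

**Lemma 4.7.** *Let $s=t-3$ and $X=X_s$. There is $w\in\mathbb R^b$ with $w\lesssim1$ such that, for every coordinate $i$,*

$$X_{ik}-X_{i,1:b}\,w\ \lesssim\ u\|X_{i,1:b}\|+u^3. \tag{4.6}$$

*Moreover, $X_{[o],k}\gtrsim1$, $X_{[g_\pm],k}\lesssim\varepsilon^s$ and $X_{:,j}\doteq(\bar X_s)_{:,j}$ for $j>k$. The $k$th pivot has modulus at least $u^{-3}/2$.*

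*Proof.* Let $\mathcal P$ be the set of the first $b$ pivot rows, and let $v=(U_s)_{1:b,k}$. By (3.1) and Lemma 4.6,

$$(X_{\mathcal P,1:b}+E_0)v=S_ke_{[1,1]},\qquad|E_0|\le2lu|X_{\mathcal P,1:b}|.$$

Let $Z'$ be the block of $Z_sM^{-1}$ in the first $b$ main rows and the first $b$ columns. It is lower triangular in the pivot order, and both $Z'$ and its inverse are $\tilde O(1)$. For $y=B^{-1}Z'v$ the system becomes

$$(BW_{\mathcal P,1:b}+E_1)\,y=S_ke_{[1,1]},$$

where $E_1\doteq0$ is lower triangular in the same order.

Let $y_a$ be the part of $y$ in level $a$, and put $\tilde y_a=y_a/(S_kc(cB)^{a-2})$. Then

$$\tilde y_1=Be_1+\xi_1,\qquad\tilde y_a=B^{-1}\mathbf 1\mathbf 1^T\tilde y_{a-1}+\xi_a,\qquad\|\xi_a\|_\infty\le\sqrt u\,\max_{a'\le a}\|\tilde y_{a'}\|_\infty .$$

Averaging does not increase the maximum norm, and $KB\sqrt u\to0$. By induction, $\tilde y_a=\mathbf 1+o(1)$ in that norm, uniformly for $2\le a\le K$. The last equation of the system gives $y_\zeta=o(\|y\|)$. With

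$$\Gamma=|S_k|\,c\,(cB)^{K-1}\ge u^{-3}$$

we obtain $v\lesssim\Gamma$ and $|X_{[o],1:b}\,v|\sim|c\mathbf 1^Ty_K|\sim\Gamma$.

Let $r$ be the active column $k$ after $b$ steps. Since $Y_s\lesssim1$, (3.1) gives

$$r_i=-X_{i,1:b}\,v+\tilde O\bigl(1+u\Gamma\|X_{i,1:b}\|\bigr).$$

Thus $|r_{[o]}|\sim\Gamma$, and the pivot $\lambda$ satisfies $\Gamma/2\le|\lambda|\lesssim\Gamma$. Division by $\lambda$ gives (4.6) with $w=-v/\lambda$, and also $X_{[o],k}\gtrsim1$.

In the first $b$ columns, (4.4) and Lemma 4.6(i) give

$$X_{[\pi]}\lesssim\sigma^s,\qquad X_{[\omega_j]},\ X_{[h_1]},\ X_{[h_2]},\ X_{[g_\pm]}-\tfrac12X_{[\zeta]}\ \lesssim\ \varepsilon^s. \tag{4.7}$$

By (4.6), these bounds also hold in column $k$. Since $X_{[\zeta],k}=0$, we get $X_{[g_\pm],k}\lesssim\varepsilon^s$.

It follows that the $k$th pivot is at $[o]$ or at a padding coordinate. The entries of the columns $j>k$ in that row are $\doteq0$. The $k$th elimination step therefore changes these columns by a matrix $\doteq0$, and Lemma 3.3 applies to them. ∎

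**Lemma 4.8.** *Put $\chi=\sigma^{t-2}/\varepsilon$. Row $\pi$ of $X_{t-2}$ is $\tilde O(\chi)=o(1)$. The last $p+1$ pivots in step $t-2$ are nonzero and lie in tail rows.*

*Proof.* Keep the notation $s$, $X$ and $w$. Put $Y=Y_{s+1}$ and $\Delta=Y_{:,k}-Y_{:,1:b}w$. By (4.6), $\Delta\lesssim u$.

Row $\omega_j$ of $A$ has one nonzero entry. So does row $\pi$, apart from an entry of size at most $u^7$. Hence (4.6) and (4.7) give

$$\Delta_\pi\lesssim u\sigma^{s+1},\qquad\Delta_{\omega_j}\lesssim u\varepsilon^{s+1}. \tag{4.8}$$

Let $d=\varepsilon\gamma^p$. The entry $Y_{\delta_\pm,j}$ is the sum, in this order, of the five exactly computed terms

$$\pm\phi X_{[o],j},\qquad\tfrac d2X_{[g_+],j},\qquad-\tfrac d2X_{[g_-],j},\qquad\pm\tfrac d2X_{[h_1],j},\qquad\pm\tfrac d2X_{[h_2],j}.$$

For $j\le b$ the second term is $\gtrsim\varepsilon$, by (4.4). We fix $C_0$ so large that, by Lemma 3.1, the first term is lost when the second is added. After three terms the two rows then hold the same number, which is $\tilde O(\varepsilon^{s+1})$ by (4.7).

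For $j=k$ all five terms are $\tilde O(\varepsilon^{s+1})$, so the first term survives. Therefore, for $j\le k$,

$$Y_{\delta_+,j}-Y_{\delta_-,j}=d\,(X_{[h_1],j}+X_{[h_2],j})+2\phi X_{[o],k}\mathbf 1_{\{j=k\}}+\tilde O(u\varepsilon^{s+1}).$$

Applying (4.6) to $[h_1]$ and $[h_2]$, and using $s\ge2$, we get

$$\Delta_{\delta_+}-\Delta_{\delta_-}=2\phi X_{[o],k}+\tilde O(u\varepsilon^{s+1})\ \gtrsim\ u\varepsilon. \tag{4.9}$$

Now perform $b$ elimination steps on $Y$. Let $X'=(X_{s+1})_{:,1:b}$ and $U=U_{s+1}$, and let $r$ be the active column $k$. By Lemma 4.6(i), the pivot block of $X'$ has inverse $\tilde O(1)$. So $U_{1:b,:}\lesssim1$, and (3.1) gives, for every row $i$,

$$X'_{i,:}\,(U_{1:b,k}-U_{1:b,1:b}\,w)+r_i=\Delta_i+\tilde O\bigl(u\|X'_{i,:}\|+u|r_i|\bigr).$$

On the pivot rows $r_i=0$, so the vector in parentheses is $\tilde O(u)$. By (4.4), row $\pi$ of $X'$ is $\tilde O(\sigma^{s+1})$ and its tail rows are $\tilde O(\varepsilon^{s+1})$. Together with (4.8) and (4.9), this yields

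$$r_\pi\lesssim u\sigma^{t-2},\qquad r_{\omega_j}\lesssim u\varepsilon^{t-2},\qquad\max_\pm|r_{\delta_\pm}|\gtrsim u\varepsilon.$$

For $j>k$ we have $Y_{:,j}\doteq(Z_{s+1}D_0)_{:,j}$, and the latter vanishes on the first $b$ pivot rows. By (3.1), the same approximation therefore holds for the active column $j$.

Scale the $p+1$ active columns by powers of two so that their maximum norms lie in $[1,2)$, and call the result $T$. Row $\pi$ of $T$ is $\tilde O(\chi)$.

Take the rows $\omega_1,\dots,\omega_p$ and the row $\delta_\pm$ with the larger $|r_{\delta_\pm}|$, and move column $k$ to the end. The resulting square submatrix of $T$ is within $o(1)$ of a lower triangular matrix whose entries have modulus at most 2 and whose diagonal entries have modulus at least 1. Hence $\sigma_{p+1}(T)\ge1/C$.

The remaining steps give $T+E=X''U''$ with $E\lesssim u$, since their growth is bounded in terms of $p$. Thus $U''$ is invertible with inverse $\tilde O(1)$, and row $\pi$ of $X''$ is $\tilde O(\chi)$. The same bound holds for $X'$.

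Finally, $\chi=(\sigma^t/\varepsilon^3)(\varepsilon/\sigma)^2$, so this bound is $o(1)$ and $\pi$ is not a pivot row. By Lemma 4.6(ii), neither are the rows $i'$ and $i''$. ∎

*Proof of Theorem 4.1.* Let $V$ consist of the main rows of $X_{t-2}$. By Lemmas 4.6 and 4.8, its pivot block has inverse $\tilde O(1)$. Hence

$$\sigma_l(V)\gtrsim1,\qquad V_{\pi,:}\lesssim\chi .$$

Each of the last $p+1$ columns of $V$ has a 1 in a tail row. By (4.5), all the numbers $S_j$ vanish at step $t-1$. The first $b$ elimination steps then change nothing, and only $p+1$ steps follow. Thus $U_{t-1}\lesssim1$, and (3.1) gives $X_{t-1}U_{t-1}\doteq WDV$. Consequently

$$(Y_t+E)\,U_{t-1}=D^2V+\tilde O(\sqrt u).$$

The right side maps every unit vector to a vector of norm $\gtrsim\varepsilon^2$ whose entry in row $\pi$ is $\tilde O(\sigma^2\chi+\sqrt u)$. In particular $U_{t-1}$ is invertible and $Y_t+E$ has full column rank. The orthogonal projector $\Pi$ onto its range satisfies

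$$\Pi e_\pi\ \lesssim\ \frac{\sigma^t}{\varepsilon^3}+\frac{\sqrt u}{\varepsilon^2},$$

so $\|\Pi e_\pi\|=o(1)$. Since $Ae_{[\pi]}=\sigma e_\pi$, we get $\|(I-\Pi)A\|\ge(1-o(1))\sigma$. This proves part 1.

By Lemma 4.6(i), the pivot block of $X_t$ has inverse $\tilde O(1)$. The final LU therefore has backward error $\tilde O(u)$, as claimed in Remark 4.2.

Without normalization, the usual error bound for matrix products gives $Y_t+E=D^tH+\tilde O(\sqrt u)$. Let $H_1$ consist of the first $k$ rows of $H$, and let $D_1$ hold their weights. By Lemma 4.5(c), $H_1$ has full row rank and $H_1^\dagger\lesssim1$. Therefore

$$(Y_t+E)H_1^\dagger D_1^{1-t}=\begin{pmatrix}D_1\\0\end{pmatrix}+\tilde O\bigl((\varepsilon^t+\sqrt u)\,\sigma^{1-t}\bigr)=\begin{pmatrix}D_1\\0\end{pmatrix}+o(\varepsilon).$$

Multiplying on the right by $(W_{:,1:k})^T$ gives a matrix within $(1+o(1))\varepsilon$ of $A$ whose columns lie in the range of $Y_t+E$. This proves part 2.

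Part 3 follows from Lemma 4.7. The $k$th pivot is at least $u^{-3}/2$ while $Y_{t-3}\lesssim1$, and (4.6) gives $\sigma_l(X_{t-3})\lesssim u$. ∎

### 4.4 A Safeguard

The failure can be detected from the $l\times l$ pivot blocks. The following bound is a routine consequence of (3.1).

**Proposition 4.9.** *Let $N=\max(m,n)\ge l$ and $s\ge2$. Suppose that the pivot blocks of $X_{s-1}$ and $X_s$ have inverses of norm at most $\rho$. There is an absolute constant $C$ such that, if $N\ge2$ and $N^C\rho u\le1$, then*

$$X_sU_s=(A_s+E_s)X_{s-1},\qquad\|E_s\|\le N^C\rho^2u\|A\|,$$

*where $A_s$ is $A$ for odd $s$ and $A^T$ for even $s$.*

*Proof.* Restricting (3.1) to the pivot rows gives $\|U_s\|\le2\rho\|Y_s\|$. Hence $X_sU_s=A_sX_{s-1}+E'$ with $\|E'\|\le N^{O(1)}\rho u\|A\|$. Take $E_s=E'X_{s-1}^\dagger$ and use $\|X_{s-1}^\dagger\|\le\rho$. ∎

Inverting a pivot block costs $O(l^3)$ operations. An implementation can check its norm at each step and, when it is too large, orthonormalize $Y_s$ instead. A sketched orthogonalization [2] is another option.

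Partial pivoting always gives $\rho\le2^l$. A relative backward error of size $\sqrt u$ in one of these steps therefore requires $N=\Omega(\ln(1/u))$. In this sense the size of our matrices is optimal up to the exponent.

## Conclusion

A Gaussian start does not make LU normalization stable. For every fixed oversampling and every fixed $q\ge2$, there are inputs on which the normalization itself causes a well separated singular direction to be lost, with probability tending to one.

The result is a worst case statement and is asymptotic as $u\to0$. The matrix depends on $q$, $p$, the precision and the summation tree. The constants are large, we report no numerical experiments, and we do not claim an example of practical size in double precision. The theorem is therefore compatible with the good practical record of the method, but it rules out a general accuracy guarantee without a safeguard.
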